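# A SHORT ANALYSIS OF INERTIA-CONTROLLING METHODS FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertia-controlling methods for general quadratic programming keep the number of nonpositive eigenvalues of the reduced Hessian at most one. We derive their theory from a single invariant: the Hessian is positive definite on the null-space directions orthogonal to the current gradient. This gives short proofs of the results of Gill, Murray, Saunders and Wright on search directions and recurrence relations. It also gives finite termination when the objective is bounded below on the feasible region and there are no degenerate stationary points. Their description of the final point follows under their standing assumption that a step taken after deleting a zero multiplier is positive. An example in two variables shows that this assumption cannot be omitted; without it we prove termination with one further outcome.

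**Key words.** Nonconvex quadratic programming, active-set methods, inertia control, finite termination.

## 1. Introduction

We consider the general quadratic program

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad \varphi(x)=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad a_i^Tx\ge\beta_i,\quad i=1,\dots,m_L, \tag{1.1}
$$

where $H$ is any symmetric matrix. The gradient $c+Hx$ is denoted by $g$. An active-set method for (1.1) moves in the null space of a matrix $A$ of active constraint normals. An *inertia-controlling* method removes a row of $A$ only at a point that is the unique minimizer of $\varphi$ with the constraints of $A$ held as equalities.

Gill, Murray, Saunders and Wright [7] give a general theory of these methods. Its central assertion is that the iteration is well defined and generates directions of decrease [7, Lemma 4.5 and Theorems 4.6–4.8], and that it terminates if $\varphi$ is bounded below on the feasible region and there are no degenerate stationary points [7, Theorem 4.10]. The first part is proved there using Schur complements, eigenvalue interlacing, an inertia formula for the Karush-Kuhn-Tucker (KKT) matrix, and an induction over sequences of intermediate iterates. The second part is quoted from earlier papers. The theory then leads to recurrence relations for the vectors needed in an implementation [7, Theorem 5.8].

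The purpose of this paper is to prove these results from the following property:

$$
d^THd>0\quad\text{for every } d\ne0 \text{ such that } Ad=0 \text{ and } g^Td=0. \tag{P}
$$

A step rescales the reduced gradient, and so does not change the subspace in (P). Adding a constraint can only shrink this subspace. Deleting a constraint with a nonzero multiplier leaves it equal to the previous null space. Thus (P) propagates, and at a stationary point it says that the point is a minimizer.

The methods originate with Fletcher [3], and were developed by Gill and Murray [6] and Gould [9]. The simplest earlier analysis known to us is that of Gill and Wong [8]; see also Forsgren, Gill and Wong [5] for the convex case. That analysis retains the constraint being released and shows that a sequence of KKT matrices stays nonsingular, treating linearly dependent and independent blocking constraints separately. Property (P) involves only the current point and working set. It needs neither that distinction nor any update of a KKT system, and it covers the iterations before the first minimizer as well as those after it.

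The condition itself is not new. It is the strict form of a classical second-order condition for generalized convexity [1, 2]. It is also implicit in the factorization of Gill and Murray [6], in which only the last component of the reduced gradient can be nonzero and only the last pivot can be nonpositive; see [7, Theorem 6.1], where the starting point is a minimizer. Our contribution is to observe that (P) propagates without any factorization, and that the theory follows from it. The counting of minimizers in the termination proof is the classical argument.

One qualification is needed. Theorem 4.10 of [7] does not repeat the assumption, made in Lemmas 4.3–4.5 and recalled at the start of Section 4.5 of that paper, that a step following the deletion of a zero multiplier is positive. Without this assumption the statement is false. We prove it with the assumption, and identify the only other outcome when the assumption fails.

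Section 2 specifies the method, and Section 3 gives two elementary lemmas. The main results are proved in Section 4, and the recurrence relations in Section 5. No result from the literature is used in the proofs.

## 2. The Method

**2.1. Working sets.** A *working set* at a feasible point $x$ is a set of active constraints with linearly independent normals, which form the rows of $A$. Let $N$ be the null space of $A$, and let the columns of $Z$ be a basis for $N$. For any vector $h$, write

$$N_h=\{d\in N: h^Td=0\}.$$

Property (P) says that $H$ is positive definite on $N_g$. The *reduced Hessian* $Z^THZ$ is called *indefinite* if it is nonsingular and has a negative eigenvalue. An empty matrix is regarded as positive definite.

The point $x$ is *stationary* if $Z^Tg=0$, in which case $g=A^T\mu$ for a unique multiplier vector $\mu$. It is a *minimizer* if, in addition, $Z^THZ$ is positive definite. A working set has at most one minimizer. A feasible point is a *degenerate stationary point* if the normals of the constraints of (1.1) active there are linearly dependent and $g$ lies in their span.

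The method starts at any feasible point, with a working set for which $Z^THZ$ is positive definite. This set may contain *temporary* constraints that are not part of (1.1). As in [7, Section 4.4], these are discarded once deleted, and at a minimizer their signs are chosen to make their multipliers nonpositive.

**2.2. Deleting a constraint.** Constraints are deleted only at minimizers. If $\mu>0$, the method stops. If some multiplier is negative, any constraint $s$ with $\mu_s<0$ is deleted, temporary constraints being taken first. Otherwise $\mu\ge0$ and some $\mu_s=0$. In this case strategy Z1 of [7] stops, and strategy Z2 deletes constraint $s$.

After a zero multiplier is deleted, $x$ is still stationary and the other multipliers are unchanged. If the new reduced Hessian is positive definite, $x$ is again a minimizer. If it is singular, the method stops. If it is indefinite, the search direction $p$ is defined, for the new working set, by

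$$
Ap=0,\qquad a_s^Tp=1,\qquad Z^THp=-\omega Z^Ta_s\quad\text{for some scalar }\omega. \tag{2.1}
$$

**2.3. Taking a step.** At a nonstationary point, $p$ is a nonzero vector in $N$ such that

$$
Z^THp=\theta Z^Tg,\qquad
\theta=\begin{cases}-1&\text{if } Z^THZ \text{ is positive definite},\\ \phantom{-}0&\text{if } Z^THZ \text{ is singular},\\ +1&\text{if } Z^THZ \text{ is indefinite}.\end{cases} \tag{2.2}
$$

Such a vector exists in each case. When $\theta=0$, its sign is chosen so that $g^Tp\le0$. Equations (2.1) and (2.2) are the null-space forms of [7, (4.1)–(4.5)].

Let $\alpha_F\in[0,\infty]$ be the largest feasible step along $p$. The steplength is $\alpha=\min(1,\alpha_F)$ if the reduced Hessian is positive definite, and $\alpha=\alpha_F$ otherwise. If $\alpha=\infty$, the method stops and reports that the problem is unbounded. Otherwise $x$ is replaced by $x+\alpha p$.

A step with $\theta=-1$ and $\alpha=1$ is called *full*, and ends at a minimizer. After any other step, a blocking constraint is added to the working set. Its normal $a$ satisfies $a^Tp<0$ while $Ap=0$, so the rows of $A$ remain independent.

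If $\alpha_F=0$ for the direction (2.1), we say that the method is *stalled*. This is the case excluded by assumption in [7]. We then restore constraint $s$ and stop. Zero steps along (2.2) are permitted.

## 3. Two Elementary Lemmas

**Lemma 3.1.** *Let $H$ be positive definite on $N_h$. Then $Z^THZ$ has at most one nonpositive eigenvalue. If $p\in N$, $h^Tp\neq0$ and $Z^THp$ is a multiple of $Z^Th$, then $Z^THZ$ is positive definite, singular or indefinite according as $p^THp$ is positive, zero or negative.*

*Proof.* Two nonpositive eigenvalues would give a two-dimensional subspace of $N$ on which the curvature is nonpositive, and this subspace would contain a nonzero vector of $N_h$. For the second statement, every vector in $N$ is uniquely $d+\tau p$ with $d\in N_h$. Since $d^THp=0$, its curvature is $d^THd+\tau^2p^THp$. □

**Lemma 3.2.** *If $B$ has full row rank and $H$ is positive definite on its null space, then the equations $Hd+B^T\lambda=f$, $Bd=r$ have a unique solution for every $f$ and $r$.*

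*Proof.* The system is square. If $f=0$ and $r=0$, then $d^THd=0$, so $d=0$ and hence $\lambda=0$. □

## 4. Properties of the Iteration

**4.1. The invariant.** We first show what (P) implies, and then that it is maintained.

**Lemma 4.1.** *Suppose that* (P) *holds. If $x$ is stationary, it is a minimizer. Otherwise the direction* (2.2) *satisfies $g^Tp<0$ and $p^THp=\theta g^Tp$.*

*Proof.* If $x$ is stationary, then $N_g=N$. Otherwise, (2.2) and $p\in N$ give $p^THp=\theta g^Tp$. Hence $g^Tp\ne0$, for otherwise $p$ would be a nonzero vector of zero curvature in $N_g$. If $\theta=-1$, then $g^Tp=-p^THp<0$. If $\theta=0$, the sign of $p$ gives $g^Tp<0$. If $\theta=1$, Lemma 3.1 with $h=g$ gives $g^Tp=p^THp<0$. □

**Lemma 4.2.**

(a) *Property* (P) *is preserved by a step along* (2.2) *and by the addition of a constraint.*

(b) *Property* (P) *holds after a constraint with a negative multiplier is deleted.*

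(c) *If deleting a zero multiplier makes the reduced Hessian indefinite, then* (2.1) *has a unique solution, with $g^Tp=0$ and $p^THp=-\omega<0$. Property* (P) *holds after any positive step along $p$.*

*Proof.* (a) By (2.2),

$$
Z^Tg(x+\alpha p)=(1+\theta\alpha)\,Z^Tg(x). \tag{4.1}
$$

Unless the step is full, $1+\theta\alpha>0$, and $N_g$ is unchanged. If the step is full, $H$ is positive definite on all of $N$. Adding a constraint replaces $N_g$ by a subspace of itself.

(b) After any deletion, $N_{a_s}$ is the previous null space, on which $H$ is positive definite. Also $Z^Tg=\mu_sZ^Ta_s$, so $N_g=N_{a_s}$ when $\mu_s\ne0$.

(c) Lemma 3.2, applied to the previous working set, shows that (2.1) has a unique solution. Clearly $g^Tp=0$ and $p^THp=-\omega$, and $\omega>0$ by Lemma 3.1 with $h=a_s$. Finally $Z^Tg(x+\alpha p)=-\alpha\omega Z^Ta_s$, so again $N_g=N_{a_s}$ at the new point. □

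**4.2. The search direction.** Let $a_*$ denote the normal of the most recently deleted constraint. The next theorem contains Theorems 4.6–4.8 of [7], and the conclusion of Lemma 4.5 there that adding a constraint can produce a stationary point only if that point is a minimizer.

**Theorem 4.3.** *For the method of Section 2:*

(a) *the reduced Hessian never has more than one nonpositive eigenvalue;*

(b) *every stationary point reached by a step, with or without an addition, is a minimizer;*

(c) *at every nonstationary iterate, $p$ is a descent direction whose curvature is positive, zero or negative according as $Z^THZ$ is positive definite, singular or indefinite;*

(d) *every search direction computed after the first deletion satisfies $a_*^Tp>0$.*

*Proof.* Property (P) holds initially. By Lemma 4.2 and induction, it holds at every iterate, except possibly one obtained by deleting a zero multiplier. At such an iterate $x$ is stationary and $H$ is positive definite on $N_{a_*}$. Hence (a) follows from Lemma 3.1, and (b) and (c) from Lemma 4.1.

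Part (d) is immediate for (2.1). At any nonstationary iterate after the first deletion,

$$
g^Td=-\nu\,a_*^Td\quad\text{for all } d\in N,\quad\text{with } \nu>0. \tag{4.2}
$$

Indeed, the proof of Lemma 4.2 gives this relation with $\nu=-\mu_s$ or $\nu=\alpha\omega$. Additions preserve it, and by (4.1) so does every step that is not full. Therefore $a_*^Tp=-g^Tp/\nu>0$. □

**4.3. Termination.** Parts (a) and (b) of Theorem 4.3 show that the rules of Section 2 cover every situation that arises. We can now prove the convergence theorem.

**Theorem 4.4.** *Suppose that $\varphi$ is bounded below on the feasible region, and that there are no degenerate stationary points. Then the method of Section 2 stops after finitely many iterations at a point where $Z^Tg=0$ and one of the following holds:*

1. *$Z^THZ$ is positive definite and $\mu>0$;*
2. *$Z^THZ$ is positive semidefinite and singular, and $\mu\ge0$;*
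3. *$Z^THZ$ is positive definite, $\mu\ge0$, and some multiplier is zero.*

*Outcome 3 occurs only with strategy Z1 or when the method stalls. In particular, if strategy Z2 is used and every step along* (2.1) *is positive, the outcome is 1 or 2, as asserted in* [7, Theorem 4.10].

*Proof.* The change in $\varphi$ along $p$ is $\alpha g^Tp+\frac12\alpha^2p^THp$. By Lemmas 4.1 and 4.2(c), it is negative for every positive step taken. When the reduced Hessian is not positive definite, it tends to $-\infty$ as $\alpha\to\infty$. Hence every steplength is finite. The remaining stopping rules give outcomes 1–3 as described.

Suppose that the method does not stop. Every step either is full or enlarges the working set, which has at most $n$ members. Minimizers are therefore visited infinitely often. There are only finitely many of them, and $\varphi$ decreases whenever $x$ moves, so $x$ is eventually constant.

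Consider the iterations after $x$ has become constant and the last deletion of a temporary constraint has occurred. Any remaining temporary constraints have zero multipliers at each minimizer, since otherwise one would be deleted. Thus $g$ is a combination of the active normals of (1.1), and by nondegeneracy the coefficients are unique. A constraint with a nonzero coefficient must belong to the working set at every minimizer.

It follows that no constraint with a negative multiplier is deleted. It would have to be added again before the next minimizer, and Theorem 4.3(d) prevents it from blocking a step. So every deletion has a zero multiplier. Since the method neither stops nor moves, each deletion leads directly to a minimizer with a smaller working set. This cannot continue indefinitely. □

The priority given to temporary constraints is the usual practice described in [7]. Without it, the same proof applies if temporary constraints are included in the definition of a degenerate stationary point.

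**4.4. The need for the third outcome.** Points with zero multipliers are a recognized difficulty; see Forsgren, Gill and Murray [4]. The following example shows that nondegeneracy does not dispose of them:

$$
\text{minimize}\quad \tfrac12x_1^2+2x_1x_2+\tfrac12x_2^2\qquad\text{subject to}\quad x_1\ge0,\quad x_2\ge0.
$$

The objective is positive at every feasible point except the origin, and the constraint normals are independent. Both hypotheses of Theorem 4.4 therefore hold.

A stationary point for a working set of these bounds satisfies $0=x^Tg=2\varphi(x)$, so $x=0$ and $\mu=0$. Each nonempty working set has a positive-definite reduced Hessian and a zero multiplier. For the empty working set, the reduced Hessian has eigenvalues $3$ and $-1$. Hence none of these working sets gives outcome 1 or 2.

If the stalling test is omitted, strategy Z2 cycles. Deleting constraint 2 from the working set $\{2\}$ gives $p=(-2,1)^T$, a zero step, and the working set $\{1\}$. By symmetry, the next working set reached by an addition is $\{2\}$ again.

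## 5. Recurrence Relations

**5.1. The extended system.** Following [7, Section 5], let $A_*$ be either $A$, or $A$ with the extra row $a_*^T$. We shall maintain $A_*$ with full row rank and with $H$ positive definite on its null space. Initially $A_*=A$. By Lemma 3.2, the following systems have unique solutions:

$$Hu+A_*^Tv=g,\qquad A_*u=0; \tag{5.1}$$

$$Hy+A_*^Tw=0,\qquad A_*y=e_*; \tag{5.2}$$

$$Hz+A_*^Tt=a,\qquad A_*z=0. \tag{5.3}$$

Here $a$ is a normal about to be added, and $e_*$ is the coordinate vector for the row $a_*^T$. Subscripts $A$ and $*$ select the components belonging to $A$ and $a_*$. When $A_*=A$, we take $y$, $w$ and all starred components to be zero.

These vectors supply everything that the method needs. The point is stationary exactly when $u=0$ and $v_*=0$, and then $\mu=v_A$. If $A_*=A$, the reduced Hessian is positive definite and $p=-u$.

If $A_*\ne A$, then $Z^THy=-w_*Z^Ta_*$ and $y^THy=-w_*$. By Lemma 3.1, the reduced Hessian is positive definite, singular or indefinite according as $w_*$ is negative, zero or positive. The direction (2.1) is $y$. At a nonstationary point, (4.2) gives $u=0$ and $v_*=-\nu$. The direction (2.2) is then $|v_*/w_*|\,y$ if $w_*\ne0$, and a positive multiple of $y$ if $w_*=0$.

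**5.2. Updates.** The next result is Theorem 5.8 of [7]. The formulas are theirs, except that one formula for a step replaces their three cases. Bars denote updated quantities.

**Theorem 5.1.** *The matrix $A_*$ can be maintained as described, and* (5.1) *need be solved only at the first iterate, which need not be a minimizer. Thereafter it suffices to solve* (5.2) *once for each deletion and* (5.3) *once for each addition.*

*Proof.* Each update below is verified by substitution in (5.1)–(5.3).

*Step.* Put $\tau=a_*^Tp$, or $\tau=0$ if $A_*=A$. Then $A_*(p-\tau y)=0$, and

$$\bar u=u+\alpha(p-\tau y),\qquad \bar v=v-\alpha\tau w.$$

The vectors $y$ and $w$ are unchanged.

*Removal of $a_*$.* Whenever $w_*<0$, we may reset $A_*$ to $A$, with

$$\bar u=u-(v_*/w_*)\,y,\qquad \bar v=v_A-(v_*/w_*)\,w_A.$$

*Deletion.* At a minimizer, first reset $A_*$ to $A$ if necessary. Then keep $A_*$, $u$ and $v$, label the deleted row $a_*^T$, and solve (5.2).

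*Addition with $z\neq0$.* Here $a^Tz=z^THz>0$ and $A_*z=0$, so $a^T$ is independent of the rows of $A_*$ and may be appended to them. With $\rho=a^Tu/a^Tz$ and $\eta=a^Ty/a^Tz$,

$$\bar u=u-\rho z,\qquad \bar v=\begin{pmatrix}v-\rho t\\ \rho\end{pmatrix},\qquad \bar y=y-\eta z,\qquad \bar w=\begin{pmatrix}w-\eta t\\ \eta\end{pmatrix}.$$

*Addition with $z=0$.* Here $a=A^Tt_A+t_*a_*$, and $t_*\ne0$ because $a^T$ is independent of the rows of $A$. Replacing $a_*$ by $a$ turns $A_*$ into the new working set without changing its rank or null space. With $\sigma=v_*/t_*$,

$$\bar u=u,\qquad \bar v=\begin{pmatrix}v_A-\sigma t_A\\ \sigma\end{pmatrix}.$$

In every case $A_*$ retains full row rank. Its null space grows only when $a_*$ is removed, and then $H$ is positive definite on the new null space because $w_*<0$. □

## 6. Conclusions

Inertia control and the properties of the search direction follow from property (P) and the identity (4.1). Termination, for problems that are bounded below and have no degenerate stationary points, then follows by counting minimizers. KKT systems are needed only to compute the iterates and to define the direction after a zero multiplier is deleted.

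We have not treated anti-cycling procedures for degenerate stationary points. Nor do outcomes 2 and 3 certify a local solution; techniques for proceeding from such points are given in [4].
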